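# The Inverse Problem for Softmax-Loss in Deep Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep metric learning with softmax loss, the proxies determine one optimal feature vector for each of the $C$ classes. This paper asks which feature configurations arise in this way, and whether they determine the proxies. At every logit scale, a configuration arises exactly when some strictly positive combination of its vectors is zero. For the regular simplex, the geometry of neural collapse, the features determine the shape of the proxies only below a critical scale. We find this scale exactly for all sufficiently large $C$. It depends on the parity of $C$: it is asymptotic to $\sqrt2\log C$ for even $C$ and to $\frac32\log C$ for odd $C$. At the critical scale, the same features are also produced by proxies that have nearly merged in pairs. Forcing the mean proxy to vanish raises the threshold for odd $C$ and leaves it unchanged for even $C$.

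**keywords:** Deep Metric Learning, Softmax-Loss, Proxy, Inverse Problem, Neural Collapse, Graph Laplacian

# Chapter 1. Introduction

A proxy-based loss trains an embedding by comparing each feature vector with one representative vector per class [2, 3]. Retrieval uses only the feature vectors, so the proxies matter through the arrangement of features that they produce.

Lee [1] studied this dependence for softmax loss. With the proxies $\mathbf w_1,\dots,\mathbf w_C$ fixed, the loss of class $c$ has a minimum point $\mathbf x_c$ on the unit sphere. Lee observed that $\mathbf x_c$ can be nearer to a wrong proxy than to $\mathbf w_c$, estimated the gap $\|\mathbf x_c-\mathbf w_c\|$, and proposed a penalty on the mean proxy to reduce it.

Since the map from proxies to optimal features is not the identity, it is natural to ask about its inverse. *Which feature configurations can softmax loss produce, and can the proxies be recovered from them?* In particular, if the optimal features form a perfect regular simplex, must the proxies form one too?

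Theorem 1 answers the first question for every dimension, number of classes and logit scale. Theorem 2 identifies the proxies that produce a regular simplex with certain self-consistent electrical networks. Theorem 3 deduces that these proxies are regular at every scale up to $\log C$, which includes the loss of [1] for all $C\ge3$. For large $C$, Theorem 4 classifies all solutions up to scale $(\sqrt3-o(1))\log C$. Theorem 5 then gives the exact scale at which the first irregular solution appears.

# Chapter 2. Notations and Related Works

## 2.1 Basic Concepts and Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$. Let $\mathbf W=(\mathbf w_1,\dots,\mathbf w_C)\in\mathbb S^C$ be the proxies and $\bar{\mathbf w}$ their mean. We call $\mathbf W$ *centered* if $\bar{\mathbf w}=0$. The softmax loss of class $c$ at *scale* $s>0$ is

$$\mathcal L_c(\mathbf x)=-\log p_c(\mathbf x),\qquad p_c(\mathbf x)=\frac{\exp(s\,\mathbf w_c^\top\mathbf x)}{\sum_j\exp(s\,\mathbf w_j^\top\mathbf x)}.\tag{2.1}$$

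The loss in [1] has $s=1$. If all proxies coincide the loss is constant, so we exclude that case.

**Definition 1.** *Proxies $\mathbf W\in\mathbb S^C$, not all equal, realize $\mathbf X=(\mathbf x_1,\dots,\mathbf x_C)\in\mathbb S^C$ at scale $s$ if $\mathbf x_c$ minimizes $\mathcal L_c$ on $\mathbb S$ for every $c$.*

Softmax loss, Proxy-NCA loss [2] and the additive-margin loss [4] are all strictly increasing functions of $\sum_{j\ne c}\exp(s(\mathbf w_j-\mathbf w_c)^\top\mathbf x)$. They have the same minimum points, so our results apply to all three.

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\Pi=I-J/C$. The $i$th row of a matrix $V$ is $V_i$. The *Laplacian* of weights $r_{ij}\ge0$ is the matrix $L$ given by $(Ly)_i=\sum_{j\ne i}r_{ij}(y_i-y_j)$.

## 2.2 Known Relations Between Feature Vectors and Proxies

**Joint optimization.** Neural collapse [5] is the observation that class features and classifier vectors approach a common regular simplex. For balanced classes and $D\ge C$, this describes the joint global minimizers of (2.1) [6, 7] and of several related losses [8]. Larger numbers of classes are treated, mainly as $s\to\infty$, in [9, 10]. Strong class imbalance can make classifier vectors merge [11]. Class frequencies play no role in our problem.

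**Fixed proxies.** The closest works are [1], which derived the equation for $\mathbf x_c$, and Yang et al. [12, Theorem 1]. The latter proved that proxies fixed at a regular simplex produce that same simplex of features, at every scale. Our main theorem determines when the converse holds. To our knowledge, neither this converse nor the set of realizable configurations has been determined before.

**Choice of scale.** AdaCos [13] proposes the fixed scale $\sqrt2\log(C-1)$, on the basis of the range of the predicted probabilities. Up to a factor $1+o(1)$, the same value appears below as a sharp threshold.

# Chapter 3. Analysis of the Inverse Problem

## 3.1 Realizable Feature Vectors

Put $\mathbf m(\mathbf x)=\sum_jp_j(\mathbf x)\mathbf w_j$. The equation below is that of [1, Proposition 3]. We also need its sufficiency.

**Proposition 1.** *If the proxies are not all equal, $\mathcal L_c$ has a unique minimum point on $\mathbb S$. A unit vector $\mathbf x_c$ is this point if and only if*

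$$\mathbf w_c-\mathbf m(\mathbf x_c)=\lambda_c\mathbf x_c\quad\text{for some }\lambda_c>0.\tag{3.1}$$

*In that case $\mathbf w_c^\top\mathbf x_c>0$.*

*Proof.* The function $\mathcal L_c$ is convex on $\mathbb R^D$, with gradient $-s(\mathbf w_c-\mathbf m(\mathbf x))$. Since $\|\mathbf m(\mathbf x)\|<1$, we have $\mathbf w_c^\top(\mathbf w_c-\mathbf m(\mathbf x))>0$. The gradient therefore never vanishes, so the minimizers over the unit ball form a convex subset of $\mathbb S$, which is a single point. Equation (3.1) is the necessary and sufficient optimality condition on the ball. Its inner product with $\mathbf w_c$ gives the last claim. □

The condition in the next theorem is the closing condition for facet normals in Minkowski's existence theorem for polytopes [14].

**Theorem 1.** *Let $s>0$. A configuration $\mathbf X\in\mathbb S^C$ is realizable at scale $s$ if and only if $\sum_c\alpha_c\mathbf x_c=0$ for some $\alpha_1,\dots,\alpha_C>0$.*

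*Proof.* Suppose that $\mathbf W$ realizes $\mathbf X$. The stochastic matrix $P_{cj}=p_j(\mathbf x_c)$ has positive entries, so it has a positive stationary distribution $\pi$. By (3.1),

$$\sum_c\pi_c\lambda_c\mathbf x_c=\sum_c\pi_c\mathbf w_c-\sum_{c,j}\pi_cP_{cj}\mathbf w_j=0.$$

Conversely, suppose that the $\alpha_c$ exist. Let $\mathcal B$ be the closed unit ball of $E=\operatorname{span}\mathbf X$. For $\mathbf W\in\mathcal B^C$, define $\mathbf m_c=\mathbf m(\mathbf x_c)\in\mathcal B$ by the same formula, and set

$$F_c(\mathbf W)=\mathbf m_c+\lambda_c\mathbf x_c,\qquad\lambda_c=\sqrt{(\mathbf m_c^\top\mathbf x_c)^2+1-\|\mathbf m_c\|^2}-\mathbf m_c^\top\mathbf x_c.$$

Then $F_c(\mathbf W)$ is a unit vector in $E$ with $F_c(\mathbf W)^\top\mathbf x_c\ge0$. By Brouwer's theorem, the continuous map $F:\mathcal B^C\to\mathcal B^C$ has a fixed point $\mathbf W$, and this consists of unit vectors.

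Suppose that all of them equal one vector $\mathbf w$. Then $\mathbf w^\top\mathbf x_c\ge0$ for all $c$, and $\sum_c\alpha_c\mathbf w^\top\mathbf x_c=0$. This forces $\mathbf w\perp E$, which is impossible. Hence $\|\mathbf m_c\|<1$ and $\lambda_c>0$, and Proposition 1 applies. □

Thus the optimal features never fit in an open hemisphere, even if the proxies lie in a tiny cap. The next proposition shows that centered proxies are determined by their features at small scales, but not at all scales.

**Proposition 2.** *For $s\le1/2$, every $\mathbf X$ has at most one centered realization. For $s\ge1.28$, a square has at least three.*

*Proof.* Let $\mathbf W,\mathbf W'$ be centered realizations, let $\mathbf u_j=\mathbf w_j'-\mathbf w_j$, and let $\mathbb E$ denote the average over $j$. Move the proxies along the segment from $\mathbf W$ to $\mathbf W'$. Fix $c$ and a unit vector $\mathbf y\perp\mathbf x_c$, and write $q_j=Cp_j(\mathbf x_c)$ and $\mathbf m=\mathbf m(\mathbf x_c)$. Since $\mathbb E\mathbf u_j=0$, the derivative of $\mathbf y^\top\mathbf m$ along the segment is

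$$\mathbb E\big[(q_j-1)\,\mathbf y^\top\mathbf u_j+s\,q_j\,\mathbf y^\top(\mathbf w_j-\mathbf m)\,\mathbf x_c^\top\mathbf u_j\big].$$

Centering gives $\mathbb E\exp(s\mathbf w_j^\top\mathbf x_c)\ge1$. So $q_j\le e^s$, and the $q_j$ have mean 1 and lie in an interval of length at most $2\sinh s$. By Cauchy–Schwarz, the squared derivative is at most

$$(\sinh^2s+s^2e^s)\,\mathbb E\|\mathbf u_j\|^2\le0.69\,\mathbb E\|\mathbf u_j\|^2.$$

Let $Q$ be the projection onto $\mathbf x_c^\perp$. Then (3.1) gives $\|Q\mathbf u_c\|^2\le0.69\,\mathbb E\|\mathbf u_j\|^2$.

The map $\mathbf x\mapsto\mathbf m(\mathbf x)$ vanishes at $0$. It is $s$-Lipschitz, because its derivative is $s$ times a covariance matrix of unit vectors. Hence $\mathbf w_c$ and $\mathbf w_c'$ both have the form $\mathbf v+\sqrt{1-\|\mathbf v\|^2}\,\mathbf x_c$ with $\mathbf v\perp\mathbf x_c$ and $\|\mathbf v\|\le1/2$. Therefore

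$$\|\mathbf u_c\|^2\le\tfrac43\|Q\mathbf u_c\|^2\le0.92\,\mathbb E\|\mathbf u_j\|^2.$$

Averaging over $c$ gives $\mathbf W=\mathbf W'$.

For the square $(\pm1,\pm1)/\sqrt2$, take the proxies $\frac{\sqrt2}{s}(\pm y_1,\pm y_2)$ with matching signs, where $y_1,y_2>0$ and $s^2=2(y_1^2+y_2^2)$. Equation (3.1) becomes $h(y_1)=h(y_2)$, where $h(y)=y(1-\tanh y)$. This function increases from $0$ until the root $y_*<0.64$ of $y(1+\tanh y)=1$, and then decreases to $0$. By continuity, every $s>2y_*$ admits a solution with $y_1<y_*<y_2$. Exchanging $y_1$ and $y_2$ gives a second solution, and $y_1=y_2$ gives a third. □

## 3.2 The Regular Simplex and Electrical Networks

From now on $C\ge3$, $D\ge C-1$, and $\mathbf X$ is a regular simplex, so $\mathbf x_i^\top\mathbf x_j=-1/(C-1)$ for $i\ne j$. Put $\kappa^2=C/(C-1)$. The map $\Phi\mathbf v=(\mathbf x_k^\top\mathbf v)_k$ is $\kappa$ times an isometry from $E=\operatorname{span}\mathbf X$ onto $\mathbf 1^\perp$, and it vanishes on $E^\perp$.

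**Definition 2.** *A realization is aligned if there is $\theta>0$ with $\mathbf w_i-\bar{\mathbf w}=\theta\mathbf x_i$ for all $i$.*

In an aligned realization, the equal norms force $\bar{\mathbf w}\perp E$. So if $D=C-1$, or if $\mathbf W$ is centered, aligned means $\mathbf W=\mathbf X$.

**Definition 3.** *A network is a symmetric $C\times C$ matrix $V$ with $V\mathbf 1=0$ such that, for some $a>0$, the Laplacian $L$ of the weights $r_{ij}=ae^{V_{ij}}$ satisfies*

$$LV=\Pi.\tag{3.2}$$

*Its rows are the vertices of a nondegenerate simplex in $\mathbf 1^\perp$. We denote their circumradius by $\kappa\rho(V)$.*

In electrical terms, $V$ is the Green function of a complete graph whose conductances are proportional to the exponentials of that same Green function. The main point of the next theorem is that symmetry is automatic.

**Theorem 2.** *If $\mathbf W$ realizes the regular simplex at scale $s$, then*

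$$V_{ij}=s(\mathbf w_i-\bar{\mathbf w})^\top\mathbf x_j\tag{3.3}$$

*is a network with $\rho(V)\le s$, and equality holds if $D=C-1$. Every network satisfying these conditions comes from a realization. The realization is aligned exactly when $V$ is a multiple of $\Pi$. It is centered exactly when every row of $V$ has norm $\kappa s$.*

*Proof.* All row and column sums of $V$ vanish. We can rewrite (3.1) as

$$\sum_{j\ne i}r_{ij}(\mathbf w_i-\mathbf w_j)=\frac{\mathbf x_i}{s\kappa^2},\qquad r_{ij}=a_ie^{V_{ji}},\quad a_i>0.\tag{3.4}$$

Applying $s\Phi$ gives $LV=\Pi$ for the Laplacian $L$ of these weights. So the columns of $V$ span $\mathbf 1^\perp$. From $\mathbf 1^\top LV=0$ and $\mathbf 1^\top L\mathbf 1=0$ we get $\mathbf 1^\top L=0$. It follows that $VL=\Pi$, and that

$$y^\top Ly=\tfrac12\sum_{i\ne j}r_{ij}(y_i-y_j)^2.$$

This quadratic form is positive definite on $\mathbf 1^\perp$.

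Consider the entropy production [15] of the rates $r_{ij}$,

$$H=\sum_{i<j}(r_{ij}-r_{ji})\log\frac{r_{ij}}{r_{ji}}=\sum_{i\ne j}r_{ij}\big(\log a_i-\log a_j+V_{ji}-V_{ij}\big).$$

Every term of the first sum is nonnegative. In the second sum the terms in $\log a$ cancel, since $\mathbf 1^\top L=0$. Hence

$$H=\operatorname{tr}(LV^\top)-\operatorname{tr}(LV)=\operatorname{tr}U-(C-1),\qquad U=V^\top L.$$

The matrix $U$ annihilates $\mathbf 1$, preserves $\mathbf 1^\perp$, and satisfies $U^\top LU=L^\top(VL)V^\top L=L$. It is therefore an isometry of a positive definite form on a space of dimension $C-1$, so $\operatorname{tr}U\le C-1$. Thus $H=0$ and $r_{ij}=r_{ji}$. Then $V$, the inverse of $L$ on $\mathbf 1^\perp$, is symmetric, and all $a_i$ are equal. So $V$ is a network.

By (3.4), the span of the differences $\mathbf w_i-\mathbf w_j$ contains $E$. Its dimension is at most $C-1$, so it equals $E$. Hence all proxies have the same component $\mathbf n\in E^\perp$. With $b=s\Phi\bar{\mathbf w}$ we obtain

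$$V_i+b=s\Phi\mathbf w_i,\qquad\|V_i+b\|=\kappa s\sqrt{1-\|\mathbf n\|^2}.\tag{3.5}$$

So $-b$ is the circumcenter of the rows, and $\rho(V)=s\sqrt{1-\|\mathbf n\|^2}$.

Conversely, given a network as in the statement, let $-b$ be its circumcenter and choose $\mathbf n\in E^\perp$ satisfying the last equation. Then (3.5) defines unit proxies with $E^\perp$-component $\mathbf n$. Equation (3.2) gives (3.4), and hence (3.1). The last two assertions follow from (3.3) and (3.5). □

## 3.3 Rigidity at Small Scales

Define

$$\nu(t)=\frac{Ct}{e^t-1},\qquad g(t)=2t+\nu(t),$$

with $\nu(0)=C$. The function $\nu$ is decreasing. For a network $V$ and $i\ne j$, put

$$\eta=-\min_{k\ne l}V_{kl},\qquad t_{ij}=V_{ij}+\eta\ge0,\qquad\omega_{ij}=\frac{e^{t_{ij}}-1}{C}=\frac{t_{ij}}{\nu(t_{ij})},$$

$$\mu=\frac{e^\eta}{aC},\qquad M=V+\frac\mu CJ.$$

The next lemma identifies $M/\mu$ as the forest matrix [16] of the weights $\omega_{ij}$. Its nonnegativity is classical.

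**Lemma 1.** *We have $V_{ii}>V_{ij}$ for $j\ne i$, and $0<\eta\le\mu/C$. The matrix $M$ is nonnegative with row sums $\mu$, and $t_{ij}\le M_{ij}$. For every set $B$ of classes, with $u_i=\sum_{k\in B}M_{ik}$,*

$$\sum_{i\in B,\,j\notin B}M_{ij}=\sum_{i\in B,\,j\notin B}\omega_{ij}(u_i-u_j)\le\mu\sum_{i\in B,\,j\notin B}\omega_{ij}.\tag{3.6}$$

*Proof.* For $j\ne i$ we have $(LV)_{ji}<0$, so column $i$ cannot attain its maximum at $j$. This proves the first claim. Since the columns sum to zero, it also gives $\eta>0$.

Let $L_\omega$ be the Laplacian of the $\omega_{ij}$. From $\mu r_{ij}=1/C+\omega_{ij}$ we get $\mu L=\Pi+L_\omega$, so (3.2) is equivalent to

$$(I+L_\omega)M=\mu I.\tag{3.7}$$

At a smallest entry of a column of $M$, the Laplacian term is nonpositive, so that entry is nonnegative. Hence $M\ge0$, which gives $\eta\le\mu/C$ and $t_{ij}\le M_{ij}$. The row sums are $\mu$ by definition. Summing the entries of (3.7) over $B\times B$ gives the equality in (3.6), and $0\le u_i\le\mu$ gives the inequality. □

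**Lemma 2.** *Suppose that $V$ is not a multiple of $\Pi$. Then for every $i$ there are $j\ne i$ and $t>0$ with*

$$V_{ii}+\eta\ge t+\nu(t),\qquad V_{ii}+V_{ij}+2\eta\ge g(t).$$

*Proof.* For $B=\{i\}$, Lemma 1 gives

$$\sum_{j\ne i}t_{ij}\le\sum_{j\ne i}M_{ij}=\sum_{j\ne i}t_{ij}\,\frac{V_{ii}-V_{ij}}{\nu(t_{ij})}.\tag{3.8}$$

Suppose that row $i$ has a positive $t_{ij}$. Then some $j$ has $t=t_{ij}>0$ and $V_{ii}-V_{ij}\ge\nu(t)$. Both claims follow, and so does $\mu\ge M_{ii}+M_{ij}\ge g(t)$. By hypothesis at least one row is of this kind.

In any other row $i$, (3.8) gives $M_{ij}=0=t_{ij}$ for all $j\ne i$. Then $\eta=\mu/C$, and both left sides in the statement equal $\mu$. We may therefore use the value of $t$ found in a row of the first kind. □

To use Lemma 2 we need an upper bound on $\eta$. The average of $\|\mathbf w_i-\bar{\mathbf w}\|^2$ is $1-\|\bar{\mathbf w}\|^2$, so we may label the classes so that $\|\mathbf w_1-\bar{\mathbf w}\|\le1$. Then

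$$V_{11}\le s,\qquad V_{11}+V_{1j}\le\sqrt2\,s\quad(j\ne1).\tag{3.9}$$

**Lemma 3.** *For a realization at scale $s$, put $\sigma=s^2/(C-1)$. Then*

$$\eta\,e^{-\sigma/\eta}\le\frac1{C(C-1)}\sum_{j\ne1}e^{V_{1j}}(V_{11}-V_{1j}).\tag{3.10}$$

*Each term of the sum is at most $\min\{e^{s-1},\,2e^{s/\sqrt2-1}\}$.*

*Proof.* By the $(1,1)$ entry of (3.2), the right side of (3.10) equals $1/(aC^2)$. Choose $k\ne l$ with $V_{kl}=-\eta$. The $(k,l)$ entry of (3.2) reads

$$\frac1{aC^2}=\eta\sum_j\frac{V_{jl}+\eta}{C\eta}\,e^{V_{kj}}.$$

The fractions on the right are nonnegative and sum to one. By Jensen's inequality, the right side is at least $\eta\exp\big(\langle V_k,V_l\rangle/(C\eta)\big)$. By (3.5),

$$\langle V_k,V_l\rangle\ge-\tfrac14\|V_k-V_l\|^2\ge-\kappa^2s^2=-C\sigma.$$

This proves (3.10). Finally, write $h=V_{11}-V_{1j}>0$. By (3.9), the $j$th term is at most $e^she^{-h}$ and at most $e^{s/\sqrt2}he^{-h/2}$. Maximizing over $h$ gives the last claim. □

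**Theorem 3.** *Every realization of the regular simplex is aligned if $C\ge3$ and $s\le\log C$, or if $C\ge200$ and $s\le\sqrt2\log C$.*

*Proof.* In the first case, the right side of (3.10) is at most $1/e$, and $\sigma<1$. In the second case it is at most $2/e$, and $\sigma<0.29<1-\log2$. In both cases it is less than $e^{-\sigma}$, so $\eta<1$.

Suppose that the realization is not aligned. In the first case, Lemma 2 and (3.9) give $t+\nu(t)<1+\log C$ for some $t>0$. This contradicts

$$t+\nu(t)\ge t+Ce^{-t}\ge1+\log C.$$

In the second case they give $g(t)<2+2\log C$. But for $t\ge2$ we have $g(t)\ge2t+2Ce^{-t}\ge2+2\log C$. For $t\le2$ we have $g(t)\ge\nu(2)>0.3\,C>2+2\log C$. □

In particular, the AdaCos scale lies in the rigid range for every $C\ge200$.

## 3.4 The Exact Threshold

We first construct irregular solutions. Partition the classes into blocks and fix $\mu>0$. Suppose that each block of size $p\ge2$ is given a parameter $t>0$ with

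$$pt+\nu(t)=\mu.\tag{3.11}$$

Let $M$ be block diagonal, equal to $\nu(t)I+tJ$ on each such block and to $\mu$ on each singleton. Put $\omega_{ij}=(e^{M_{ij}}-1)/C$.

On a block of size $p\ge2$ we have $L_\omega=\frac{t}{\nu(t)}(pI-J)$. Checking on $\mathbf 1$ and on $\mathbf 1^\perp$ within each block shows that (3.7) holds. Hence $V=M-\mu J/C$ is a network, with $a=e^{\mu/C}/(\mu C)$. We call it a *matching network* if every block has size at most two.

**Theorem 4.** *Fix $0<K<\sqrt3$. For all sufficiently large $C$, every realization of the regular simplex at a scale $s\le K\log C$ has a matching network.*

*Proof.* Write $\Lambda=\log C$. Choose $\epsilon>0$ with $K<\sqrt3(1-3\epsilon)$, and put $T=(1-\epsilon)\Lambda$. Form a graph on the classes in which $i$ and $j$ are adjacent if $t_{ij}>T$. All asymptotic estimates below depend only on $K$ and $\epsilon$. By (3.5), $\|V_i+b\|\le\kappa s$ and $\|b\|\le\kappa s$, so $\|V_i\|=O(\Lambda)$.

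*Step 1: $\eta=o(1)$.* In the sum in (3.10), the terms with $V_{1j}\le1$ contribute $O(C\Lambda)$. There are $O(\Lambda^2)$ other terms, each at most $e^{s/\sqrt2}\le C^{5/4}$. So the right side of (3.10) tends to zero. Also $\sigma\to0$, and the left side is at least $\eta/e$ whenever $\eta\ge\sigma$. Hence $\eta\to0$.

*Step 2: for each $i$, the sum of $\omega_{ij}$ over its non-neighbors is $o(1)$.* The indices with $V_{ij}\le1/\Lambda$ contribute at most $e^{\eta+1/\Lambda}-1$. There are $O(\Lambda^4)$ other indices, and each non-neighbor contributes at most $C^{-\epsilon}$.

*Step 3: $\mu<3T$.* By Step 1, adjacent vertices have $V_{ij}>(1-2\epsilon)\Lambda$, so the graph has bounded degree. Call $k$ *bad* if $b_k<-\epsilon\Lambda$. The number of bad vertices is bounded.

Suppose that a vertex $i$ has two neighbors and that none of the three is bad. Since $V_{ii}>V_{ij}$, the vector $V_i+b$ then has three entries exceeding $(1-3\epsilon)\Lambda$. For large $C$ this contradicts $\|V_i+b\|\le\kappa K\Lambda$.

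Now choose $i$ at graph distance at least three from every bad vertex. By the previous paragraph, its connected component $B$ has at most two vertices, and none of them is bad. By (3.6) and Step 2, $\sum_{j\notin B}M_{ij}=o(\mu)$. Therefore

$$(1-o(1))\mu\le\sum_{k\in B}V_{ik}\le\sqrt2\,\|V_i+b\|+2\epsilon\Lambda\le(\sqrt2\kappa K+2\epsilon)\Lambda.$$

Since $\sqrt2K+2\epsilon<3(1-\epsilon)$, the claim follows.

*Step 4: the network is exactly a matching network.* Any vertex with two neighbors would have three entries above $T$ in its row of $M$. This is impossible, because the row is nonnegative with sum $\mu<3T$. So every component $B$ has at most two vertices.

Moreover, $\nu(T)\ge TC^\epsilon>\mu$ for large $C$. For $i\in B$ and $j\notin B$ we have $\omega_{ij}\le M_{ij}/\nu(T)$. Hence (3.6) gives

$$\sum_{i\in B,\,j\notin B}M_{ij}\le\frac{\mu}{\nu(T)}\sum_{i\in B,\,j\notin B}M_{ij},$$

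and all these entries vanish. Thus $M$ is block diagonal, $\eta=\mu/C$, and $t_{ij}=M_{ij}$.

Consider a pair with off-diagonal entry $t>0$. Its diagonal entries are $\mu-t$, and (3.8) becomes $t=t(\mu-2t)/\nu(t)$. This is (3.11). □

It remains to minimize the circumradius over matching networks. With $g=g(t)$ and $\nu=\nu(t)$, define

$$\rho_C(t)=\begin{cases}\sqrt{\dfrac{C-1}{C}\left(\dfrac{g^2+\nu^2}{2}-\dfrac{g^2}{C}\right)}&C\text{ even},\\[3ex]\dfrac{C-1}{C}\cdot\dfrac{3g^2+\nu^2}{4g}&C\text{ odd}.\end{cases}\tag{3.12}$$

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for all $C\ge C_0$ and $D\ge C-1$. The regular simplex has a non-aligned realization at scale $s$ if and only if*

$$s\ge s^*(C):=\min_{t>0}\rho_C(t).$$

*As $C\to\infty$,*

$$s^*(C)=\begin{cases}\sqrt2\,\log\!\big(\tfrac e2C\log C\big)+o(1)&C\text{ even},\\[1ex]\tfrac32\log\!\big(\tfrac e2C\log C\big)+o(1)&C\text{ odd}.\end{cases}\tag{3.13}$$

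*Proof.* We begin with (3.13). Put $\Lambda=\log C$ and $t_0=\log(C\Lambda/2)$. Then $\nu(t_0)=2+o(1)$ and $g(t_0)=2t_0+2+o(1)$.

For large $C$ we also have $g(t)\ge2t_0+2$ for every $t>0$:

- If $t\ge\Lambda$, then $g(t)\ge2t+2e^{t_0-t}\ge2t_0+2$.
- If $\Lambda-1\le t\le\Lambda$, then $\nu(t)\ge t$, so $g(t)\ge3(\Lambda-1)$.
- If $t\le\Lambda-1$, then $g(t)\ge\nu(\Lambda-1)\ge e(\Lambda-1)$.

Dropping $\nu^2$ in (3.12) gives the lower bound in (3.13), and evaluating at $t_0$ gives the upper bound. The minimum is attained, because $\rho_C(t)$ tends to $C-1$ as $t\to0$ and to infinity as $t\to\infty$.

Next take a matching network with at least one pair. Let $\beta_i=0$ on singletons. On a pair with parameter $t$, let

$$\beta_i=\frac{t(\mu-t)}{\mu}=\frac{\mu^2-\nu(t)^2}{4\mu}.$$

Then $\|M_i\|^2=\mu^2-2\mu\beta_i$. Let $\bar\beta$ be the mean of the $\beta_i$, and put $q_i=\mu/C+\bar\beta-\beta_i$. The vector $q$ has sum $\mu$, so it lies in the affine hull of the rows of $M$. It is constant on blocks, so $\langle M_i,q\rangle=\mu q_i$. Hence $\|M_i-q\|$ does not depend on $i$, and

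$$\kappa^2\rho(V)^2=\|M_i-q\|^2=\frac{\mu^2}{\kappa^2}-2\mu\bar\beta+\sum_k(\beta_k-\bar\beta)^2.\tag{3.14}$$

Let $\beta=\max_i\beta_i<\mu$, attained on a pair with parameter $t$. Note that $\mu=g(t)$.

If $C$ is even, the right side of (3.14) is at least $\mu^2/\kappa^2-2\mu\beta=\kappa^2\rho_C(t)^2$.

If $C$ is odd, some class is a singleton, so some $\beta_k$ is zero. This gives $\kappa^2\bar\beta\le\beta$ and, by Cauchy–Schwarz, $\sum_k(\beta_k-\bar\beta)^2\ge\kappa^2\bar\beta^2$. The right side of (3.14) is then at least

$$\frac{(\mu-\kappa^2\bar\beta)^2}{\kappa^2}\ge\frac{(\mu-\beta)^2}{\kappa^2}=\kappa^2\rho_C(t)^2.$$

In both cases $\rho(V)\ge\rho_C(t)$. Equality holds when there are $\lfloor C/2\rfloor$ pairs, all with parameter $t$.

If $s\ge s^*(C)$, continuity gives a $t$ with $\rho_C(t)=s$. Theorem 2 turns the corresponding network into a non-aligned realization.

Conversely, suppose that a non-aligned realization exists at some $s<s^*(C)$. By (3.13), Theorem 4 applies with $K=1.6$. The network is thus a matching network with at least one pair, so $s\ge\rho(V)\ge s^*(C)$, a contradiction. □

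The penalty of [1] vanishes exactly on centered proxies. Restricting to them has the following effect.

**Corollary 1.**

1. *For large even $C$, a centered realization $\mathbf W\ne\mathbf X$ exists if and only if $s\ge s^*(C)$.*
2. *For fixed $K<\sqrt3$ and large odd $C$, the only centered realization with $s\le K\log C$ is $\mathbf W=\mathbf X$.*
3. *If $3$ divides $C$, a centered realization whose network is not a matching network exists at a scale $(\sqrt3+o(1))\log C$. Hence the constant $\sqrt3$ is optimal in part 2 and in Theorem 4.*

*Proof.* A perfect matching with a common parameter has rows of equal norm. So for even $C$ the realizations constructed in Theorem 5 are centered, which proves part 1.

For odd $C$, a matching network that contains a pair also contains a singleton. Their values of $\beta_i$ differ, so their row norms differ. Theorems 2 and 4 now give part 2.

For part 3, use blocks of size three with parameter $t_0$. Every row of $V$ has squared norm

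$$(t_0+\nu(t_0))^2+2t_0^2-\mu^2/C=(3+o(1))\log^2C,$$

and Theorem 2 applies. □

# Chapter 4. Examples and Results

## 4.1 Paired Proxies

For even $C$, let $i'$ be the partner of $i$ in a perfect matching. The realization in Theorem 5 is

$$\mathbf w_i=\frac{(t+\nu(t))\,\mathbf x_i+t\,\mathbf x_{i'}}{\kappa^2s},\qquad s=\rho_C(t).\tag{4.1}$$

For $C=100$ and $t=5.5$, this gives $s\approx9.37$ and $\mathbf w_i\approx0.820\,\mathbf x_i+0.581\,\mathbf x_{i'}$. The proxies are centered and their optimal features form an exact regular simplex. Yet paired proxies are only about $20^\circ$ apart, and each is about $36^\circ$ from its own feature.

At the minimizing $t$, the bounds $\rho_C(t)\le\rho_C(t_0)$ and $g(t)\ge2t_0+2$ give $\nu(t)^2=o(\log C)$. So at the threshold,

$$\mathbf w_i=\frac{\mathbf x_i+\mathbf x_{i'}}{\sqrt2}+o(1).$$

The first irregular solutions therefore appear far from the aligned one. As $C$ grows, their feature–proxy angle tends to $45^\circ$ and their paired proxies merge.

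## 4.2 Bounds for Specific Numbers of Classes

Theorem 3 and the construction of Section 3.4 do not require $C\ge C_0$. Table 4.1 evaluates them, using $t=5.5$ in the first two rows and $t=8.2$ in the last two.

Table 4.1: Scales at which simplex features do or do not force simplex proxies

| $C$ | All realizations are aligned | A non-aligned realization exists |
|---|---|---|
| 100 | $s\le4.60$ | $s\ge9.37$ |
| 101 | $s\le4.61$ | $s\ge9.96$ |
| 1000 | $s\le9.76$ | $s\ge13.27$ |
| 1001 | $s\le9.77$ | $s\ge14.05$ |

# Chapter 5. Conclusion

Softmax loss produces exactly the feature configurations that have a strictly positive linear dependence. The scale does not change this set, but it does affect whether the proxies can be recovered. For the regular simplex and large $C$, recovery up to alignment holds precisely below $s^*(C)$. From that scale on, ideal feature geometry no longer certifies that the proxies are well separated, and for even $C$ a zero mean proxy does not restore the guarantee.

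These results concern features that are optimal for given proxies, as in [1]. The irregular realizations are not joint global minimizers, and we make no claim that joint training reaches them. We have not computed $C_0$. The threshold for centered proxies remains open when $C$ is coprime to 6, as does the best constant in Proposition 2, which lies between $1/2$ and $1.28$.
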